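\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}:}
\newcommand{\hyp}[1]{\medskip\noindent #1:}

\title{Sharp Limit Theorems for Additive Functionals of Nondegenerate Reflecting Diffusions in Rough Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Glynn and Wang proved a central limit theorem (CLT) for additive functionals of a reflecting diffusion, boundary term included, assuming Harris recurrence and a $C^2$ solution of a generalized Poisson equation. We dispense with both assumptions for nondegenerate strong Markov reflecting diffusions with measurable coefficients, in any connected domain with Lebesgue null boundary. We require instead a tightness condition on the amount of reflection and, if the domain is unbounded, a Lyapunov inequality. Under moment conditions that are automatic for bounded data on bounded domains, we solve the Poisson equation in the martingale sense and obtain, for every non-deterministic functional, a Berry--Esseen bound of optimal order, an Edgeworth expansion and a local limit theorem. On bounded domains, the tightness condition is necessary for these results to hold uniformly in the starting point, and uniform exponential moments of the reflection yield exact large deviations asymptotics. Finally, under the original hypotheses of Glynn and Wang, nondegeneracy and a positive variance give a local limit theorem from almost every starting point.
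\end{abstract}

\section{Introduction}

A reflecting diffusion $X=(X(t):t\ge0)$ is the standard heavy-traffic model of a queueing network, and similar processes describe inventories, regulated cash reserves and confined particles. The cost of running such a system accrues partly inside the state space $S\subset\R^d$ and partly on its boundary. It therefore has the form
\[
A(t)=\int_0^t f(X(s))\,ds+\int_0^t r(X(s))\,d|k|(s),
\]
where $|k|(t)$ is the total amount of reflection up to time $t$. Three questions arise for large $t$.

\step{The Strong Law and the CLT} Are there constants $\alpha$ and $\eta$ such that
\begin{equation}\label{clt}
A(t)/t\to\alpha\ \text{ a.s.}\qquad\text{and}\qquad t^{-1/2}(A(t)-\alpha t)\Rightarrow\eta N(0,1)\,?
\end{equation}

\step{The Error in the CLT} How accurate is the normal approximation, and does it remain valid on intervals of fixed length?

\step{Large Deviations} How small is $P(A(t)\ge ty)$ when $y>\alpha$?

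\medskip
\citet[Theorem 2.1]{GW} prove \eqref{clt} when $X$ is Harris recurrent with stationary distribution $\pi$, the functions $f$ and $r$ are nonnegative, and some $u\in C^2(S)$ satisfies
\begin{equation}\label{pde}
\Lop u=f-\alpha\ \text{ on }S,\qquad \nabla u\,\gamma=r\ \text{ on }\partial S,\qquad \eta^2=\int_S|\nabla u\,\sigma|^2\,d\pi<\infty .
\end{equation}
Here $\Lop$ is the generator, $\sigma$ the dispersion matrix and $\gamma$ the direction of reflection. Their large deviations theorem likewise presupposes a positive $C^2$ eigenfunction. These hypotheses are restrictive. No such $u$ exists when the coefficients are continuous and $f$ is the indicator of a small ball, and one cannot expect two derivatives at a corner or along a rough boundary.

Our main result, Theorem \ref{main}, shows that a nondegenerate strong Markov reflecting diffusion needs no such regularity. The coefficients and $\gamma$ need only be measurable, $f$ and $r$ may change sign, and the boundary need only have Lebesgue measure zero. For compact $S$, the one further hypothesis on the process is
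\begin{equation}\label{tight}
\inf_{x\in S}P_x(|k|(t_0)\le L)>0\quad\text{for some }t_0>0,\ L<\infty .
\end{equation}
From \eqref{tight} we deduce Harris recurrence, the solvability of the Poisson equation in the martingale sense, and \eqref{clt}, for all $f\in L^d(S)$ and all bounded $r$. Unless $A(t)\equiv\alpha t$, we show that $\eta>0$, that the error in the CLT is $O(t^{-1/2})$ uniformly in the starting point, and that this order is exact. We also identify the leading error term. Corollary \ref{iff} shows that \eqref{tight} is necessary for these uniform statements. Unbounded $S$ is covered under a local form of \eqref{tight}, a Lyapunov inequality and a moment bound.

There are two further results. Theorem \ref{llt} keeps the hypotheses of Glynn and Wang, which involve no rate of mixing, and upgrades their CLT to a local limit theorem from $\pi$-almost every point when $X$ is nondegenerate and $\eta>0$. Theorem \ref{ld} constructs their eigenfunction, in the martingale sense, and gives exact large deviations asymptotics when $S$ is compact and $|k|(1)$ has uniform exponential moments. Glynn and Wang allow degenerate $\sigma$, and we prove nothing new in that case. Like them, we take the existence of the process as given.

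Boundary functionals of one-dimensional reflecting Brownian motion were studied by \citet{Williams} and \citet{FKZ}. In higher dimensions, \citet{BL} prove geometric ergodicity and functional CLT's in polyhedral domains, \citet{CTT} bound the $L^1$ fluctuations of costs with a boundary term in smooth domains, and \citet{PZ} characterize the rate function for reflected jump-diffusions through a principal eigenvalue. For ergodic chains in discrete time, \citet{BRZ} show that the CLT is equivalent to the solvability of Poisson's equation with square integrable martingale differences. Refined limit theorems for general Markov processes are given by \citet{KM}, \citet{HP} and \citet{FHL}. They assume a spectral gap and, for the finer expansions, a non-lattice condition.

The new step here is to derive those two properties with no information about the shape of the boundary. An inequality of \citet{Krylov}, used by \citet{RS} to construct reflecting diffusions, bounds the time spent near $\partial S$ in terms of $|k|$. Combined with the interior estimate of \citet{KS}, it yields compactness of the Feynman--Kac semigroups. A change of measure then excludes lattice behavior. The passage from spectral information to limit theorems follows the method of \citet{Nagaev}, in the form developed by \citet{KL} and \citet{HP}.

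Section 2 establishes compactness and ergodicity. Section 3 contains the CLT and its refinements, and Section 4 treats large deviations. Section 5 verifies the hypotheses in examples, including the orthant and a domain with fractal boundary.

\section{Compactness and Ergodicity}

Let $S^o\subset\R^d$ be a nonempty connected open set with closure $S$, and put $\partial S=S\setminus S^o$. Let $\mu$, $\sigma$ and $\gamma$ be Borel, with $\sigma$ a $d\times d$ matrix. For each $x\in S$ we are given a law $P_x$, Borel in $x$, of a continuous pair $(X,k)$ such that
\begin{equation}\label{sde}
X(t)=x+\int_0^t\mu(X(s))\,ds+\int_0^t\sigma(X(s))\,dB(s)+k(t)\in S .
\end{equation}
Here $B$ is a standard Brownian motion, $k$ has finite total variation $|k|(t)$ on $[0,t]$, $|k|$ increases only when $X\in\partial S$, and $dk=\gamma(X)\,d|k|$. We assume the strong Markov property: given the past at a finite stopping time $\tau$, the pair $(X(\tau+\cdot),k(\tau+\cdot)-k(\tau))$ has law $P_{X(\tau)}$. This holds whenever \eqref{sde} is well posed in law.

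Write $\Lop g=\nabla g\,\mu+\frac12\operatorname{tr}(\sigma\sigma^TD^2g)$ and $\tau_R=\inf\{t:|X(t)|\ge R\}$. Functions in $C^2(S)$ are $C^2$ on a neighborhood of $S$, and $C$ denotes constants that may change from line to line. Our hypotheses are the following.

\hyp{A1} $\partial S$ has Lebesgue measure zero. On each bounded subset of $S$, the coefficients $\mu$ and $\sigma$ are bounded and $\sigma\sigma^T$ is uniformly positive definite.

\hyp{A2} For each $R$ there are $t_0>0$ and $L<\infty$ with $\inf_{x\in S,\,|x|\le R}P_x(|k|(t_0\wedge\tau_R)\le L)>0$.

\hyp{A3} There are $b,c>0$ and $V\in C^2(S)$, with $V\ge1$ and compact sublevel sets in $S$, such that $\Lop V\le b-cV$ on $S$ and $\nabla V\gamma\le0$ on $\partial S$.

\medskip
If $S$ is compact, A2 is \eqref{tight}, and A3 holds with $V\equiv1$, a choice we always make in that case. Throughout, $f$ and $r$ are Borel, $f\in L^d_{\rm loc}(S^o)$, and
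\[
|A|(t)=\int_0^t|f(X(s))|\,ds+\int_0^t|r(X(s))|\,d|k|(s)
\]
is finite a.s. We call $A$ \emph{trivial} if there is a constant $\alpha$ such that $A(t)\equiv\alpha t$ under every $P_x$. For complex $z$, set
\[
T_t^zg(x)=E_x\,e^{zA(t)}g(X(t)),\qquad T_t=T_t^0 .
\]
Let $\B$ be the space of bounded complex Borel functions on $S$, and $\B_V$ the space of Borel functions with $\|g\|_V=\sup|g|/V<\infty$.

Two consequences of the hypotheses are immediate. Let $q$ be the infimum in A2. Restarting $X$ each time $|k|$ has grown by $L+1$ gives $P_x(|k|(t_0\wedge\tau_R)\ge j(L+1))\le(1-q)^j$ for $|x|\le R$. By the Markov property,
\begin{equation}\label{kmom}
\sup_{|x|\le R}E_x|k|(t\wedge\tau_R)<\infty\quad\text{for all }t\text{ and }R .
\end{equation}
Also, A3, It\^o's formula and Fatou's lemma give
\begin{equation}\label{drift}
T_tV\le e^{-ct}V+\frac bc,\qquad P_x(\tau_R\le t)\le\frac{V(x)+bt}{\inf\{V(y):y\in S,\ |y|\ge R\}} .
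\end{equation}

\step{Time spent near the boundary} Let $Y=Y(0)+\int\sigma(Y)\,dB+U$, where $U$ is continuous, adapted and of finite variation. Suppose that, up to a bounded stopping time $\tau$, the process $Y$ stays in a closed ball $D$ of radius $R$, with $\sigma(Y)$ bounded and $\sigma\sigma^T(Y)\ge a\,\mathrm{Id}$ for some $a>0$. Krylov's inequality states that for Borel $g\ge0$,
\begin{equation}\label{krylov}
E\int_0^\tau g(Y(s))\,ds\le C_d\,a^{-1}\big(R+E|U|(\tau)\big)\|g\|_{L^d(D)} .
\end{equation}
We recall the proof. Let $g$ be smooth and positive on the concentric closed ball $D'$ of radius $2R$. There is a smooth convex $w$ on $D'$, zero on $\partial D'$, with $\det D^2w=g^d$ \citep{CNS}. If $m=\max|w|$, then $\nabla w(D')$ contains a ball of radius $m/(4R)$, so $m\le C_dR\|g\|_{L^d(D')}$. Convexity gives $|\nabla w|\le m/R$ on $D$, and the arithmetic--geometric mean inequality gives $\operatorname{tr}(\sigma\sigma^TD^2w)\ge a\,d\,g$. It\^o's formula for $w(Y)$ now yields \eqref{krylov} with the norm of $L^d(D')$. The occupation measure is finite and carried by $D$, so the bound extends to Borel $g$ as stated.

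Apply \eqref{krylov} to $X$, stopped at $\tau_R$ and when $|k|$ reaches a given level. Using A1 alone, we find that for every $x$,
\begin{equation}\label{null}
P_x(X(s)\in S^o)=1\quad\text{for almost every }s .
\end{equation}
In particular, $A$ is nontrivial whenever its boundary term does not vanish identically. Under A1--A3 we can say more. For all $t,L,\epsilon>0$ there is a compact $K\subset S^o$ such that
\begin{equation}\label{P1}
\sup_{V(x)\le L}\int_0^tP_x(X(s)\notin K)\,ds\le\epsilon .
\end{equation}
Indeed, by \eqref{drift} we may choose $R$ with $tP_x(\tau_R\le t)\le\epsilon/2$ whenever $V(x)\le L$. By A1, the set $\{y\in S\setminus K:|y|\le R\}$ can be given arbitrarily small measure. Now apply \eqref{krylov} and \eqref{kmom} to its indicator.

\step{Fast travel in the interior} Let the closed ball $D$ with center $x$ and radius $2\rho$ lie in $S^o$, and let $|y-x|<\rho$ and $\epsilon>0$. We claim that, under A1,
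\begin{equation}\label{P2}
P_x\big(|X(t)-y|<\epsilon,\ |A|(t)<\epsilon\big)>0\quad\text{for all sufficiently small }t>0 .
\end{equation}
Let $\tau$ be the hitting time of $\partial D$. By Girsanov's theorem, there is an equivalent measure $Q_t$ under which $X$ has the constant drift $(y-x)/t$ on $[0,t\wedge\tau]$. The martingale part is of order $\sqrt t$, so $Q_t(\tau>t,\ |X(t)-y|<\epsilon)\to1$ as $t\to0$. The drift has total variation at most $\rho$, whatever the value of $t$. Hence \eqref{krylov} gives, for every $j$,
\begin{equation}\label{small}
E_{Q_t}|A|(t\wedge\tau)\le jt+C\,\|f\ind_{\{|f|>j\}}\|_{L^d(D)},
\end{equation}
with $C$ independent of $t$ and $j$. The left side therefore tends to zero, and \eqref{P2} follows. The bound \eqref{small} also holds under $P_x$ for $t\le1$. Thus $|A|(t)\to0$ in $P_x$-probability as $t\to0$, uniformly for $x$ in compact subsets of $S^o$.

\step{Equicontinuity} We use the following theorem of \citet{KS}. Let $Y$ be an It\^o process with bounded coefficients and uniformly positive definite diffusion matrix. Let $Z$ be the product of $(0,\rho^2)$ with an open ball of radius $\rho\le1$, and let $Y(0)$ lie within $\rho/2$ of the center of the ball. If $\Gamma\subset Z$ is compact and $|\Gamma|\ge|Z|/5$, then $(s,Y(s))$ hits $\Gamma$ before leaving $Z$ with probability at least $q>0$. The constant $q$ depends only on $d$ and the bounds on the coefficients.

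Let $g$ be real with $|g|\le1$, and put $v(t,x)=T_tg(x)$. Then $v(t,x)=E_xv(t-\tau,X(\tau))$ for stopping times $\tau\le t$. Consider cylinders $Z_\rho=[t-\rho^2,t]\times\{x:|x-y|\le\rho\}$ inside $(0,\infty)\times S^o$, and let $m$ be the midpoint of the range of $v$ on $Z_\rho$. One of the sets $\{v\ge m\}$ and $\{v\le m\}$ contains a compact set $\Gamma$ of measure at least $|Z_\rho|/5$ in the interior of the earlier half of $Z_\rho$. Start from any point of $Z_{\rho/2}$ and stop on hitting $\Gamma$ or leaving $Z_\rho$. This gives
\[
\operatorname{osc}_{Z_{\rho/2}}v\le(1-q/2)\operatorname{osc}_{Z_\rho}v .
\]
Hence the functions $T_tg(x)$, $|g|\le1$, are equicontinuous at each point of $(0,\infty)\times S^o$.

Call $z$ \emph{admissible} if $\sup_xE_x\exp(2|\operatorname{Re}z|\,|A|(1))<\infty$. The same bound then holds with $|A|(t)$ for each $t$. Every imaginary $z$ is admissible. Fix an admissible $z$, a time $t^*>0$ and a small $\epsilon$. For $|t-t^*|<\epsilon/2$, write $T_t^zg=T_s^zG$, where $s=t-t^*+\epsilon$ and $G=T^z_{t^*-\epsilon}g$. Then
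\[
|T_s^zG(x)-T_sG(x)|\le C\,E_x|e^{zA(s)}-1| .
\]
The right side tends to zero with $\epsilon$, uniformly on compact subsets of $S^o$, because $A(s)\to0$ in probability and $e^{zA(s)}$ is bounded in $L^2$. So, under A1 and for admissible $z$,
\begin{equation}\label{P3}
\text{the functions }(t,x)\mapsto T_t^zg(x),\ |g|\le1,\text{ are equicontinuous on }(0,\infty)\times S^o .
\end{equation}

\step{Compactness} Assume A1--A3 for the rest of this section. For admissible $z$ and compact $K\subset S^o$, the semigroup property gives
\[
T_1^zg=2\int_0^{1/2}T_s^z\big(\ind_KT^z_{1-s}g\big)\,ds+2\int_0^{1/2}T_s^z\big(\ind_{S\setminus K}T^z_{1-s}g\big)\,ds .
\]
The first term depends boundedly on the restriction of $(t,y)\mapsto T_t^zg(y)$ to $[1/2,1]\times K$. By \eqref{P3} and the Arzel\`a--Ascoli theorem, it is a compact operator on $\B$. For $|g|\le1$, the Cauchy--Schwarz inequality bounds the second term at $x$ by $C(\int_0^{1/2}P_x(X(s)\notin K)\,ds)^{1/2}$. After division by $V(x)$, this is at most $C/L$ where $V>L$, and by \eqref{P1} it can be made uniformly small where $V\le L$. Therefore
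\begin{equation}\label{P4}
T_1^z:\B\to\B_V\ \text{ is compact.}
\end{equation}

Let $\xi$ be real. By \eqref{drift}, $\|T_t^{i\xi}\|_V\le1+b/c$ for all $t$. In the decomposition
\[
T_{n+1}^{i\xi}=T_1^{i\xi}\ind_{\{V\le L\}}T_n^{i\xi}+T_1^{i\xi}\ind_{\{V>L\}}T_n^{i\xi},
\]
the first operator is compact on $\B_V$, and the second has norm at most $(1+b/c)(e^{-cn}+b/(cL))$. Thus $T_1^{i\xi}$ is power bounded and has essential spectral radius less than one. Its spectrum on the unit circle consists of finitely many isolated eigenvalues of finite multiplicity, with no Jordan blocks.

\step{Eigenvalues of modulus one} Suppose first that $h\in\B$ is not identically zero and that $T_t^{i\xi}h=e^{i\omega t}h$ for all $t$, where $\omega$ is real. We show that
\begin{equation}\label{rigid}
h\text{ is constant, and }\xi A(t)\equiv\omega t\text{ under every }P_x .
\end{equation}
By \eqref{P3}, $h$ is continuous on $S^o$. Use \eqref{P1} with $t=1$, $\epsilon=1/4$ and $L=4b/c$, together with \eqref{drift}. This gives a compact $K\subset S^o$ such that $\liminf_n n^{-1}\int_0^nP_x(X(s)\in K)\,ds\ge1/2$ for every $x$. Let $m=\sup|h|$. Since $T_s(m-|h|)\le m-|h|$, we obtain $\frac12\min_K(m-|h|)\le m-|h(x)|$ for every $x$. So $|h(x_0)|=m$ for some $x_0\in K$.

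Let $x\in S^o$ satisfy $h(x)=h(x_0)$. Then $h(x)$ is the mean of $e^{i\xi A(t)-i\omega t}h(X(t))$, whose modulus is at most $|h(x)|$. Consequently
\[
e^{i\xi A(t)-i\omega t}h(X(t))=h(x)\qquad P_x\text{-a.s.}
\]
By \eqref{P2} and continuity, $h=h(x)$ near $x$. As $S^o$ is connected, $h$ is constant on $S^o$. The last display, \eqref{null} and path continuity now give $\xi A(t)\equiv\omega t$ for starting points in $S^o$. For starting points in $\partial S$, apply the Markov property at times $s\downarrow0$ for which \eqref{null} holds. Finally, $h=T_th$ and \eqref{null} show that $h$ is constant on $S$. This proves \eqref{rigid}.

Now let $g\in\B_V$ satisfy $T_1^{i\xi}g=e^{i\omega}g$ with $\omega$ real. Since $|g|\le T_n|g|$, the function $g$ is bounded by \eqref{drift}. The map $s\mapsto e^{-i\omega s}T_s^{i\xi}g(x)$ has period one, and it is continuous for $x\in S^o$. Put $\omega_j=\omega+2\pi j$. The Fourier coefficients $h_j=\int_0^1e^{-i\omega_js}T_s^{i\xi}g\,ds$ satisfy $T_t^{i\xi}h_j=e^{i\omega_jt}h_j$, so \eqref{rigid} applies to each nonzero $h_j$.

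If $\xi\ne0$ and $A$ is nontrivial, every $h_j$ vanishes. Then $T_s^{i\xi}g=0$ on $S^o$ for all $s>0$, and \eqref{null} gives $g=e^{-i\omega}T_s^{i\xi}T_{1-s}^{i\xi}g=0$. If $\xi=0$, only a coefficient with $\omega_j=0$ can survive, and it is constant. In the same way, either $g=0$, or $e^{i\omega}=1$ and $g$ is constant. Hence $T_n$ converges geometrically to a projection onto the constants. That projection is integration against the limit of the laws of $X(n)$. We have proved the following.

\begin{proposition}\label{spec}
Assume A1--A3.
\begin{enumerate}[(a)]
\item $X$ has a unique stationary distribution $\pi$, and $\pi(V)<\infty$. If $\Pi g=\pi(g)$, then $\|T_t-\Pi\|_V\le Ce^{-\delta t}$ for some $\delta>0$.
\item If $A$ is nontrivial and $\xi\ne0$, then $\|T_t^{i\xi}\|_V\to0$ as $t\to\infty$.
\end{enumerate}
\end{proposition}

For $0<\beta\le1$, the function $V^\beta$ also satisfies A3, so the proposition holds with $V^\beta$ in place of $V$. We note for later use that its proof needed only the Markov property at fixed times, continuity of $A$, the first bound in \eqref{drift}, and the properties \eqref{null}, \eqref{P1}, \eqref{P2}, \eqref{P3} and \eqref{P4}.

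\section{Laws of Large Numbers and Central Limit Theorems}

We say that $(u,\alpha)$ solves the \emph{generalized Poisson equation} for $(f,r)$ if
\[
M(t)=u(X(t))-u(X(0))-(A(t)-\alpha t)
\]
is a martingale under every $P_x$. On a compact $S$, It\^o's formula shows that a $C^2$ solution of \eqref{pde} is a solution in this sense. Until Theorem \ref{main} we assume A1--A3 and, for some $p\ge2$, the following moment bound.

\hyp{A4($p$)} $E_x|A|(1)^p\le CV(x)$ for all $x\in S$.

\medskip
If $S$ is compact, $f\in L^d(S)$ and $r$ is bounded, then A4($p$) holds for every $p$. Indeed, $\sup_xE_x|A|(1)<\infty$ by \eqref{kmom} and \eqref{krylov}, and the restarting argument that led to \eqref{kmom} gives $|A|(1)$ uniformly geometric tails.

Since A4($p$) weakens as $p$ decreases, we may suppose that $p\le4$. Set $\alpha=E_\pi A(1)$. Replacing $f$ by $f-\alpha$, we may also suppose that $\alpha=0$. Write $\B_s$ for the space with weight $V^{s/p}$, so that $\B_p=\B_V$. The Markov property, \eqref{drift} and H\"older's inequality give
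\begin{equation}\label{holder}
E_x\big[|A|(t)^jV(X(t))^{s/p}\big]\le C_tV(x)^{(j+s)/p}\qquad(j,s\ge0,\ j+s\le p).
\end{equation}

\step{The strong law and the Poisson equation} By Proposition \ref{spec}(a), $P_\pi$ is ergodic. So $A(t)/t\to0$ $P_\pi$-a.s. The $P_x$-probability of this event is a bounded $T_1$-invariant function of $x$, and therefore equals one for every $x$. The same argument for occupation times shows that $X$ is Harris recurrent.

Let $a_t(x)=E_xA(t)$. Then $a_{t+s}=a_t+T_ta_s$, and for $s\le1$ the functions $a_s$ are bounded in $\B_1$ with $\pi(a_s)=0$. By Proposition \ref{spec}(a), $a_t$ converges in $\B_1$ to a limit $-u$, with
\begin{equation}\label{poisson}
\pi(u)=0,\qquad T_tu-u=a_t .
\end{equation}
The second identity says that $M$ is a martingale. If $(u',\alpha')$ is another solution with $u'\in\B_V$, then $T_t(u-u')-(u-u')=\alpha't$. Letting $t\to\infty$ shows that $\alpha'=0$ and that $u-u'$ is constant.

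The function $T_\epsilon u$ is a locally uniform limit of $T_\epsilon(u\ind_{\{V\le L\}})$ as $L\to\infty$, so it is continuous on $S^o$. Also, $a_\epsilon\to0$ locally uniformly on $S^o$, because $A(\epsilon)$ tends to zero in probability and is bounded in $L^2$. Hence $u=T_\epsilon u-a_\epsilon$ is continuous on $S^o$.

\step{The CLT} Put $\eta^2=E_\pi M(1)^2$, which is finite. Under $P_\pi$, the increments of $M$ are stationary and ergodic, so $n^{-1/2}M(n)\Rightarrow\eta N(0,1)$ \citep{Bill}. The differences $A(t)+M(\lfloor t\rfloor)$ are tight, which gives the CLT for $A$ under $P_\pi$. It holds under $P_x$ as well, because $A(s)/\sqrt t\to0$ for fixed $s$ and the law of $X(s)$ tends to $\pi$ in total variation.

Suppose that $A$ is nontrivial. If $\eta$ were zero, we would have $A(n)=u(X(n))-u(X(0))$ $P_\pi$-a.s. Then $T_n^{i}e^{-iu}=e^{-iu}$ $\pi$-a.e.\ for every $n$, contrary to Proposition \ref{spec}(b). So $\eta>0$. Moreover $u\not\equiv0$, since otherwise $A$ would be a continuous martingale of finite variation.

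The variance formula in \eqref{pde} persists when $\mu$, $\sigma$ and $f$ are locally H\"older continuous in $S^o$ and \eqref{sde} has uniqueness in law. On a ball whose closure lies in $S^o$, optional stopping identifies $u$ with the classical solution of $\Lop v=f$ having boundary values $u$. Hence $u\in C^2(S^o)$. Uniqueness in law makes $P_x$ an extremal solution of the martingale problem, so $M$ has a version $\int H\,dB$ \citep{JY}. It\^o's formula gives $H=\nabla u\,\sigma(X)$ while $X\in S^o$, which is almost all the time. Thus $\eta^2=\int|\nabla u\,\sigma|^2\,d\pi$.

\step{Expansion of the characteristic function} Now let $3\le p\le4$, and let $A$ be nontrivial. For $|g|\le V$ and any $L$,
\[
|(T_N^{i\xi}-T_N^{i\xi^*})g|(x)\le L|\xi-\xi^*|\,E_x|A|(N)+2\pi(V\ind_{\{V>L\}})+2\|T_N-\Pi\|_VV(x) .
\]
It follows that
\begin{equation}\label{near}
\limsup_{\xi\to\xi^*}\|T_N^{i\xi}-T_N^{i\xi^*}\|_V\le2\|T_N-\Pi\|_V .
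\end{equation}
By \eqref{near} and Proposition \ref{spec}, each $\xi^*\ne0$ has a neighborhood on which $\|T_N^{i\xi}\|_V\le1/2$ for a suitable $N$. So, for $0<\xi_0<\xi_1$,
\begin{equation}\label{away}
\sup_{\xi_0\le|\xi|\le\xi_1}\|T_t^{i\xi}\|_V\to0\quad\text{exponentially fast as }t\to\infty .
\end{equation}

At $\xi^*=0$, \eqref{near} lets us fix an integer $N$ and $\xi_0>0$ such that $Q_\xi=T_N^{i\xi}$ is as close in norm as we wish to the rank one projection $\Pi$ for $|\xi|\le\xi_0$. The resolvent of $Q_\xi$ is then uniformly bounded outside the discs of radius $1/4$ about $0$ and $1$. The second disc contains exactly one eigenvalue $\lambda_\xi$. It is simple, its spectral projection $\Pi_\xi$ is close to $\Pi$, and $\|Q_\xi^n(1-\Pi_\xi)\|_V\le C4^{-n}$.

We expand $\lambda_\xi$ by constructing an approximate eigenfunction. Let $D_jg(x)=E_x[A(N)^jg(X(N))]/j!$, which maps $\B_s$ into $\B_{s+j}$ by \eqref{holder}. Starting from $w_0=1$, define real numbers $\ell_m$ and functions $w_m\in\B_m$, for $m=1,2,3$, by
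\[
\ell_m=\sum_{j=1}^m\pi(D_jw_{m-j}),\qquad (1-T_N)w_m=\sum_{j=1}^m(D_j-\ell_j)w_{m-j},\qquad\pi(w_m)=0 .
\]
The right side of the middle equation lies in $\B_m$ and has $\pi$-mean zero, so Proposition \ref{spec}(a) provides the solution. We have $\ell_1=0$ and, by \eqref{poisson}, $w_1=-u$. Squaring the identity $u(X(N))-A(N)=u(X(0))+M(N)$ and taking expectations gives
\[
\ell_2=E_\pi\big[A(N)^2/2-A(N)u(X(N))\big]=N\eta^2/2 .
\]
Put $\kappa=6\ell_3/N$, $H_\xi=\sum_{m=0}^3(i\xi)^mw_m$ and $\Lambda_\xi=1+\ell_2(i\xi)^2+\ell_3(i\xi)^3$. In what follows, error terms for functions are measured in $\B_V$.

In $Q_\xi w_m$, expand $e^{i\xi A(N)}$ to order $3-m$. The remainder is at most $2|\xi A(N)|^{p-m}$, so \eqref{holder} and the recursion yield
\[
(Q_\xi-\Lambda_\xi)H_\xi=O(|\xi|^p) .
\]
Apply $\Pi_\xi$ and $1-\Pi_\xi$ to this relation. For small $\xi$, the norm of $\Pi_\xi H_\xi$ is bounded below, and $Q_\xi-\Lambda_\xi$ has a uniformly bounded inverse on the range of $1-\Pi_\xi$. Therefore $\lambda_\xi=\Lambda_\xi+O(|\xi|^p)$ and $\Pi_\xi H_\xi=H_\xi+O(|\xi|^p)$. In particular,
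\begin{equation}\label{chi}
\chi(\xi):=N^{-1}\log\lambda_\xi=-\eta^2\xi^2/2+\kappa(i\xi)^3/6+O(|\xi|^p) .
\end{equation}

Write $t=nN+s$ with $0\le s<N$. By \eqref{poisson}, uniformly in $s$,
\[
T_s^{i\xi}1=1+i\xi a_s+O(\xi^2)=H_\xi+i\xi\,T_su+O(\xi^2) .
\]
Here $T_su=(1-T_N)v_s$, where $v_s=\sum_{j\ge0}T_{jN+s}u$ is bounded in $\B_1$. By \eqref{holder},
\[
\Pi_\xi T_su=(1-\lambda_\xi)\Pi_\xi v_s+\Pi_\xi(Q_\xi-T_N)v_s=O(|\xi|) .
\]
So $\Pi_\xi T_s^{i\xi}1=1-i\xi u+O(\xi^2)$ and $(1-\Pi_\xi)T_s^{i\xi}1=O(|\xi|)$. Applying $Q_\xi^n$, and noting that $\lambda_\xi^n=e^{t\chi(\xi)}(1+O(\xi^2))$, we arrive at
\begin{equation}\label{cf}
E_xe^{i\xi A(t)}=e^{t\chi(\xi)}\big(1-i\xi u(x)+O(\xi^2V(x))\big)+O\big(|\xi|4^{-t/N}V(x)\big) .
\end{equation}

\step{The error in the CLT} Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and set
\begin{equation}\label{edge}
F_{t,x}(y)=\Phi(y)+\frac{\phi(y)}{\sqrt t}\left(\frac{\kappa}{6\eta^3}(1-y^2)+\frac{u(x)}{\eta}\right).
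\end{equation}
Its Fourier--Stieltjes transform is
\[
\widehat F_{t,x}(v)=e^{-v^2/2}\left(1+\frac{\kappa(iv)^3}{6\eta^3\sqrt t}-\frac{iv\,u(x)}{\eta\sqrt t}\right).
\]
Take $t\ge1$ and $\xi=v/(\eta\sqrt t)$ with $|\xi|\le\xi_0$. After decreasing $\xi_0$, \eqref{chi} shows that $\Theta=t\chi(\xi)+v^2/2$ satisfies $|\Theta|\le\min(v^2/4,\,C|v|^3t^{-1/2})$. Using $|e^\Theta-1-\Theta|\le|\Theta|^2e^{|\Theta|}$ in \eqref{cf}, we get
\[
\big|E_xe^{i\xi A(t)}-\widehat F_{t,x}(v)\big|\le CV(x)\Big(t^{1-p/2}(v^2+v^6)e^{-v^2/4}+|v|4^{-t/N}\Big).
\]
Since $|F_{t,x}'|\le CV(x)$, Esseen's smoothing inequality \citep[Chapter V]{Petrov} gives, for every $J>0$,
\[
\sup_y\big|P_x(A(t)\le y\eta\sqrt t)-F_{t,x}(y)\big|\le\int_{-J}^J\big|E_xe^{ivA(t)/(\eta\sqrt t)}-\widehat F_{t,x}(v)\big|\frac{dv}{|v|}+\frac{CV(x)}J .
\]
With $J=\xi_0\eta\sqrt t$, the right side is at most $CV(x)t^{-1/2}$. If $p>3$, take $J=\xi_1\eta\sqrt t$ with $\xi_1$ arbitrarily large. By \eqref{away}, the integral is then $V(x)\,o(t^{-1/2})$, and hence so is the left side. Restoring $\alpha$, we obtain our main result.

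\begin{theorem}\label{main}
Assume A1--A3 and A4($p$) for some $p\ge2$. (For compact $S$ it suffices to assume A1 and \eqref{tight}, with $f\in L^d(S)$ and $r$ bounded. Then $V\equiv1$ and $p$ is arbitrary.)
\begin{enumerate}[(i)]
\item $X$ is Harris recurrent and converges exponentially fast to its stationary distribution $\pi$. The generalized Poisson equation has exactly one solution $(u,\alpha)$ with $u\in\B_V$ and $\pi(u)=0$. The function $u$ is continuous on $S^o$, and $|u|\le CV^{1/2}$.
\item The strong law and the CLT \eqref{clt} hold under every $P_x$, with $\alpha=E_\pi A(1)$ and $\eta^2=E_\pi M(1)^2$. If $A$ is nontrivial, then $\eta>0$. If $\mu,\sigma,f$ are locally H\"older continuous in $S^o$ and \eqref{sde} has uniqueness in law, then $u\in C^2(S^o)$, $\Lop u=f-\alpha$ on $S^o$, and $\eta^2=\int|\nabla u\,\sigma|^2\,d\pi$.
\item If $p\ge3$ and $A$ is nontrivial, then for all $x\in S$ and $t>0$,
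\[
\sup_y\left|P_x\left(\frac{A(t)-\alpha t}{\eta\sqrt t}\le y\right)-\Phi(y)\right|\le\frac{CV(x)}{\sqrt t} .
\]
\item If $p>3$ and $A$ is nontrivial, there is a real $\kappa$ such that, with $F_{t,x}$ as in \eqref{edge},
\[
\sup_{x,y}\frac1{V(x)}\left|P_x\left(\frac{A(t)-\alpha t}{\eta\sqrt t}\le y\right)-F_{t,x}(y)\right|=o(t^{-1/2}) .
\]
\end{enumerate}
\end{theorem}

In the setting of (iv), take $y=1$ and a point $x$ with $u(x)\ne0$. The error in (iii) is then of exact order $t^{-1/2}$, so the rate cannot be improved for any nontrivial functional. Subtracting two values of the expansion in (iv) gives the \emph{local limit theorem}: for every $x$ and every $\Delta>0$,
\begin{equation}\label{local}
\sup_y\left|\eta\sqrt t\;P_x\big(y<A(t)-\alpha t\le y+\Delta\big)-\Delta\,\phi\!\left(\frac y{\eta\sqrt t}\right)\right|\to0 .
\end{equation}

On a compact domain the hypothesis \eqref{tight} cannot be weakened. Take $A=|k|$. A bounded solution $u$ gives $E_x|k|(1)=\alpha+T_1u(x)-u(x)\le C$, which implies \eqref{tight}. A uniform Berry--Esseen bound, or triviality of $A$, implies a uniform weak law, and this in turn implies \eqref{tight}. Together with Theorem \ref{main}, these remarks prove the following.

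\begin{corollary}\label{iff}
Let $S$ be compact and assume A1. The following are equivalent.
\begin{enumerate}[(a)]
\item Condition \eqref{tight} holds.
\item For some $\alpha$, $\sup_xP_x\big(\big||k|(t)/t-\alpha\big|>1\big)\to0$ as $t\to\infty$.
\item For all $f\in L^d(S)$ and bounded $r$, the generalized Poisson equation has a bounded solution.
\item For all $f\in L^d(S)$ and bounded $r$, either $A$ is trivial or, for some $\alpha$ and $\eta>0$, the CLT holds with error $O(t^{-1/2})$ uniformly in $x$.
\end{enumerate}
\end{corollary}

\step{A local limit theorem without a rate of mixing} We now drop A2--A4. Assume only A1, the existence of a stationary distribution $\pi$, and the CLT under every $P_x$ with constants $\alpha=0$ and $\eta>0$. The properties \eqref{null}, \eqref{P2} and \eqref{P3} remain available. We bound the characteristic function by conditioning on a skeleton, an idea used for hidden Markov chains by \citet{MW}.

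For $y\in S^o$ and an integer $N$, let $\varphi(\xi)=E_y[e^{i\xi A(N)}\mid X(N)]$, and put
\[
q_N(y,\xi)=E_y|\varphi(\xi)|=\sup_{|g|\le1}|T_N^{i\xi}g(y)| .
\]
This is continuous in $\xi$, and continuous in $y$ by \eqref{P3}. Since $\eta>0$, we can choose $N=N(y)$ so that $A(N)$ is not $P_y$-a.s.\ constant. We claim that $q_N(y,\xi)<1$ for all $\xi\ne0$.

Otherwise, $e^{i\xi A(N)}g(X(N))=1$ $P_y$-a.s.\ for some $g$ with $|g|=1$. Set $v(s,x)=T^{i\xi}_{N-s}g(x)$. Then $|v|\le1$, $v$ is continuous on $[0,N)\times S^o$, and $e^{i\xi A(s)}v(s,X(s))=1$ $P_y$-a.s. If $|v(s,x)|=1$ for some $x\in S^o$, then $e^{i\xi A(t)}v(s+t,X(t))=v(s,x)$ $P_x$-a.s.\ for $t<N-s$. By \eqref{P2} and connectedness, $v(s,\cdot)$ is then constant on $S^o$. By \eqref{null}, this happens for almost every $s<N$, and for those $s$ the variable $e^{i\xi A(s)}$ is deterministic. Path continuity makes $A(N)$ deterministic, a contradiction.

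Every characteristic function satisfies $1-|\varphi(j\xi)|\le j^2(1-|\varphi(\xi)|)$ for integers $j$, and $q_N$ inherits this inequality. Fix $\xi_1>0$. It follows that the countably many Borel sets
\[
K=\{y\in S^o:\ q_N(y,\xi)\le1-\epsilon\xi^2\text{ for }|\xi|\le\xi_1\},\qquad N,\ 1/\epsilon\in\mathbb N,
\]
cover $S^o$, which has full $\pi$-measure. Fix one of them with $\pi(K)>0$. For $|\xi|\le\xi_1$, H\"older's inequality gives $|T_N^{i\xi}g|^{3/2}\le\exp(-\epsilon\xi^2\ind_K/2)\,T_N|g|^{3/2}$. Iterating,
\[
|E_xe^{i\xi A(t)}|^{3/2}\le E_x\exp(-\epsilon\xi^2\nu_n/2),\qquad n=\lfloor t/N\rfloor,\quad\nu_n=\sum_{j=0}^{n-1}\ind_K(X(jN)) .
\]
Let $\zeta_m$ be the index of the $m$th return of $(X(jN))$ to $K$. The chain induced on $K$ preserves $\pi|_K$, and $\int_KE_x\zeta_1\,\pi(dx)\le1$ by Kac's lemma. By Hopf's ergodic theorem for the induced chain, $E_x\zeta_m\le C_xm$ for all $m$ and $\pi$-a.e.\ $x\in K$. For such $x$ we have $\nu_n\ge1$ and $P_x(\nu_n\le m)=P_x(\zeta_m\ge n)\le C_xm/n$. Hence $E_xe^{-s\nu_n}\le C_x/(sn)$ for $s>0$, and
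\[
|E_xe^{ivA(t)/\sqrt t}|\le C_x\min(1,|v|^{-4/3})\qquad(|v|\le\xi_1\sqrt t,\ t\ge N).
\]
This bound is integrable in $v$. Let $G$ be continuous and integrable, with Fourier transform supported in $[-\xi_1,\xi_1]$. Fourier inversion, the CLT and dominated convergence give
\[
\sup_y\Big|\eta\sqrt t\,E_xG(A(t)-y)-\phi\big(y/(\eta\sqrt t)\big)\int G\Big|\to0 .
\]
An integrable function of bounded variation lies between two such functions whose integrals differ by $O(1/\xi_1)$ \citep{Vaaler}. Letting $\xi_1\to\infty$ through the integers, we obtain the next theorem.

\begin{theorem}\label{llt}
Assume A1. Suppose that $X$ has a stationary distribution $\pi$ and that the CLT in \eqref{clt} holds under every $P_x$ with $\eta>0$. Then \eqref{local} holds for $\pi$-a.e.\ $x$ and every $\Delta>0$. In particular, this is so under A1 and the hypotheses of \citet[Theorem 2.1]{GW} whenever $\eta>0$.
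\end{theorem}

\section{Large Deviations for the Additive Functional}

In this section $S$ is compact, A1 holds, $f\in L^d(S)$, $r$ is bounded, and A2 is strengthened as follows.

\hyp{A2$'$} $\sup_{x\in S}E_xe^{\theta|k|(1)}<\infty$ for every $\theta>0$.

\medskip
By \eqref{krylov}, $\sup_xE_x\int_0^1(|f|\ind_{\{|f|>j\}})(X(s))\,ds\to0$ as $j\to\infty$. Khasminskii's lemma and A2$'$ then show that every complex $z$ is admissible. So $z\mapsto T_t^z$ is an entire family of operators on $\B$, and $T_1^z$ is compact by \eqref{P4}.

Fix a real $\theta$. By Jensen's inequality, $T_1^\theta1$ is bounded away from zero, so $T_1^\theta$ has a positive spectral radius $e^{\psi(\theta)}$. The Krein--Rutman theorem gives a nonzero $g\ge0$ with $T_1^\theta g=e^{\psi(\theta)}g$. The function $h=\int_0^1e^{-\psi(\theta)s}T_s^\theta g\,ds$ then satisfies $T_t^\theta h=e^{\psi(\theta)t}h$ for all $t$, and it is continuous on $S^o$ by \eqref{P3}.

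If $h$ vanished on all of $S^o$, then \eqref{P3} and \eqref{null} would give $g=0$, as in Section 2. If $h(x)=0$ at some $x\in S^o$, then $h(X(t))=0$ $P_x$-a.s., and \eqref{P2} shows that $h$ vanishes near $x$. By connectedness, $h>0$ on $S^o$. Now use \eqref{P1} to choose $K$ so that $Z=\int_0^1\ind_K(X(s))\,ds$ has $E_xZ\ge1/2$ for all $x$. By the Cauchy--Schwarz inequality,
\[
h(x)\ge e^{-|\psi(\theta)|}\,E_x\big[e^{-|\theta||A|(1)}Z\big]\min_Kh\ \ge\ \frac{e^{-|\psi(\theta)|}\min_Kh}{4\,E_xe^{|\theta||A|(1)}} .
\]
Thus $h$ is bounded away from zero on all of $S$.

The martingale $e^{\theta A(t)-\psi(\theta)t}h(X(t))/h(x)$ defines a Markov family $\widetilde P_x$, whose semigroups are
\[
\widetilde T_t^{i\xi}g=e^{-\psi(\theta)t}h^{-1}T_t^{\theta+i\xi}(hg) .
\]
On a finite time interval, the density of $\widetilde P_x$ is positive and bounded in $L^2(P_x)$ uniformly in $x$. So \eqref{null}, \eqref{P1} and \eqref{P2} pass to $\widetilde P_x$. The formula above shows that \eqref{P3} and \eqref{P4} pass to $\widetilde T_t^{i\xi}$. Hence Proposition \ref{spec} holds for the new family, with $V\equiv1$ and a stationary distribution $\widetilde\pi$.

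It follows that $e^{\psi(\theta)}$ is a simple eigenvalue of $T_1^\theta$ and that the rest of the spectrum lies in a smaller disc. Moreover,
\begin{equation}\label{mgf}
e^{-\psi(\theta)t}E_xe^{\theta A(t)}\to h_\theta(x):=h(x)\,\widetilde\pi(1/h)\quad\text{uniformly in }x .
\end{equation}
By analytic perturbation theory \citep[Chapter VII]{Kato}, the eigenvalue $e^{\psi(z)}$, its projection $\Pi_z$ and the eigenfunction $h_z=\Pi_z1$ are analytic for $z$ near $\theta$. Since $\psi$ is finite and differentiable on $\R$, the G\"artner--Ellis theorem \citep{DZ} gives the large deviations principle for $A(t)/t$.

Suppose now that $A$ is nontrivial. Proposition \ref{spec}(b) shows that $T_1^{\theta+i\xi}$ has spectral radius less than $e^{\psi(\theta)}$ for every $\xi\ne0$. Differentiate the identity
\[
E_x\big[e^{zA(1)-\psi(z)}h_z(X(1))/h_z(x)\big]=1
\]
twice at $z=\theta$, and integrate against $\widetilde\pi$. With $w=\partial_z\log h_z|_{z=\theta}$, this gives
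\[
\psi''(\theta)=\widetilde E_{\widetilde\pi}\big(A(1)-\psi'(\theta)+w(X(1))-w(X(0))\big)^2 .
\]
If this were zero, then $|\widetilde T_n^{i}e^{iw}|=1$ $\widetilde\pi$-a.e.\ for every $n$, contrary to Proposition \ref{spec}(b). So $\psi''(\theta)>0$.

We finish with the tilting argument of \citet{BR}. Let $\theta>0$ and $y=\psi'(\theta)$, and define the finite measure $m_t(ds)=e^{-\psi(\theta)t}E_x[e^{\theta A(t)};\,A(t)-ty\in ds]$. Then
\[
P_x(A(t)\ge ty)=e^{-t(\theta y-\psi(\theta))}\int_{[0,\infty)}e^{-\theta s}\,m_t(ds),\qquad \widehat m_t(\xi)=e^{-\psi(\theta)t-i\xi ty}\,T_t^{\theta+i\xi}1(x).
\]
Write $t=n+s$ with $0\le s<1$. For $z$ near $\theta$, we have $T_t^z1=e^{n\psi(z)}\Pi_zT_s^z1+O(e^{(\psi(\theta)-\delta)n})$ with $\delta>0$. As $z\to\theta$, $\Pi_zT_s^z1\to e^{\psi(\theta)s}h_\theta$ uniformly in $s$. Therefore $\widehat m_t(v/\sqrt t)\to h_\theta(x)e^{-\psi''(\theta)v^2/2}$. For small $|\xi|$, $|\widehat m_t(\xi)|$ is at most $Ce^{-\psi''(\theta)t\xi^2/4}+Ce^{-\delta t}$. On compact sets of nonzero $\xi$, it is exponentially small, by the spectral radius bound and continuity in $\xi$. All these estimates are uniform in $x$. Fourier inversion gives
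\[
\sqrt{2\pi\psi''(\theta)t}\int G\,dm_t\to h_\theta(x)\int G
\]
for continuous integrable $G$ with compactly supported Fourier transform. As in Section 3, this extends to $G(s)=e^{-\theta s}\ind_{\{s\ge0\}}$. We have established the following.

\begin{theorem}\label{ld}
Let $S$ be compact, assume A1 and A2$'$, and let $f\in L^d(S)$ and $r$ be bounded. For each real $\theta$ there are a number $\psi(\theta)$ and a function $h_\theta$, bounded above and away from zero, such that $e^{\theta A(t)-\psi(\theta)t}h_\theta(X(t))$ is a martingale and \eqref{mgf} holds. The function $\psi$ is real analytic. Under every $P_x$, $A(t)/t$ satisfies the large deviations principle with good rate function $I(y)=\sup_\theta[\theta y-\psi(\theta)]$. If $A$ is nontrivial, then $\psi''>0$, and for $\theta>0$ and $y=\psi'(\theta)$,
\[
P_x(A(t)\ge ty)\sim\frac{h_\theta(x)}{\theta\sqrt{2\pi\psi''(\theta)t}}\;e^{-tI(y)}
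\]
as $t\to\infty$, uniformly in $x\in S$.
\end{theorem}

\section{Examples of Reflecting Diffusions in Nonsmooth Domains}

Assume A1, and suppose that for each $R$ some $\varphi\in C^2(S)$ satisfies $\nabla\varphi\,\gamma\ge1$ on $\partial S\cap\{|x|\le R\}$. By It\^o's formula, $|k|(1\wedge\tau_R)$ is at most a constant plus a stochastic integral with bounded integrand. So A2 holds, and A2$'$ holds if $S$ is compact.

In particular, let $S$ be compact and suppose that \eqref{pde} has a $C^2$ solution for \emph{one} pair $(f,r)$ with $\inf r>0$. A multiple of that solution serves as $\varphi$. Theorems \ref{main} and \ref{ld} then apply to \emph{every} $f\in L^d(S)$ and every bounded $r$. For normal reflection in an arbitrary convex body, one can take $\varphi$ to be a multiple of $-|x-x_0|^2$, with $x_0\in S^o$.

\begin{example}\textit{A Fractal Boundary:}
Let $d\ge2$, write $x=(x',x_d)$, and let $S=\{x:x_d\ge g(x')\}$, where $g$ is any bounded continuous function. It may be nowhere differentiable. Take $\sigma=\mathrm{Id}$, $\mu(x)=(-x',-1)$ and $\gamma=e_d$. The first $d-1$ coordinates form an Ornstein--Uhlenbeck process $X'$, and Skorokhod's lemma gives the unique solution through
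\[
|k|(t)=\sup_{s\le t}\big(g(X'(s))-x_d+s-B_d(s)\big)^+ .
\]
The graph of $g$ is Lebesgue null, so A1 holds. Since $|k|(1)\le\sup g-\inf g+1+\sup_{s\le1}|B_d(s)|$, A2 holds, and so does A4($p$) for bounded $f,r$ and all $p$. Condition A3 holds with $V(x)=|x'|^2+\vartheta(x_d)$, where $\vartheta\ge1$ is smooth, equals $1$ on $(-\infty,\sup g]$, and equals $e^{s}$ for large $s$. Thus Theorem \ref{main} applies, although the boundary may have no normal at any point.
\end{example}

\begin{example}\textit{Reflecting Brownian Motion in the Orthant:}
Let $S=[0,\infty)^d$, let $\mu$ and the invertible matrix $\sigma$ be constant, and let the reflection matrix be completely-$\mathcal S$. The process exists, is unique in law and is strong Markov \citep{TW}. Its reflection does not charge intersections of faces \citep{RW}, so it has the form \eqref{sde}. The oscillation inequality of \citet{BE} bounds $|k|(1)$ and $\sup_{s\le1}|X(s)-x|$ by $C(1+\sup_{s\le1}|B(s)|)$. This gives A2.

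Suppose that all fluid paths are attracted to the origin. \citet{DW} construct a function $W$ that is positive and $C^2$ on $S\setminus\{0\}$, is homogeneous of degree one, and satisfies $\nabla W\mu\le-c$ and, on the boundary, $\nabla W\gamma\le0$. Following \citet{BL}, we exponentiate $W$. Put $V=\exp(\epsilon\vartheta(W))$, where $\vartheta$ is smooth and nondecreasing, vanishes near $0$, and is the identity for large arguments. Since $\nabla W$ is bounded and $D^2W\to0$ at infinity, A3 holds for small $\epsilon$. As $V$ grows exponentially, A4($p$) holds for all $p$ whenever $f$ and $r$ are Borel and polynomially bounded. Theorem \ref{main} therefore covers holding costs, threshold indicators and state-dependent idleness costs. For each nontrivial such functional it gives the Berry--Esseen bound, the expansion \eqref{edge} and the local limit theorem \eqref{local}.
\end{example}

\end{document}
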